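# The exact minimax rate in an indirect regression model with arbitrary mixing weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Each observation is a noisy value of one of $m$ unknown functions, selected at random with known probabilities, and one of these functions is to be estimated. Chesneau and Fadili bounded the mean integrated squared error over Besov balls by $(z_n\ln(n/z_n)/n)^{2s/(2s+1)}$, where $z_n$ is a diagonal entry of the inverse Gram matrix of the probabilities. We show that this bound can miss the minimax rate by a power of $n$. We determine the minimax rate up to constants for every matrix of probabilities that allows polynomial convergence, and attain it with an adaptive wavelet estimator. For all other matrices, our bounds differ by at most a factor of order $(\ln n/\ln\ln n)^2$. The noise has an unknown law and only a finite variance.

**Keywords** indirect nonparametric regression · varying mixing weights · minimax rate · Besov balls · wavelets · Chebyshev polynomials

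**Mathematics Subject Classification** 62G08, 62G20, 62C20

## 1 Introduction

We study the regression model of Chesneau and Fadili [7]. The data are $n\ge2$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f_{V_i}(X_i)+\xi_i. \tag{1}$$
The functions $f_1,\dots,f_m$ on $[0,1]$ are unknown. The label $V_i\in\{1,\dots,m\}$ is hidden, but its law, which may depend on $i$, is known. The $X_i$ are uniform on $[0,1]$, the $\xi_i$ are centered and identically distributed, and all the variables $V_i,X_i,\xi_i$ are independent. Given $\nu$, the aim is to recover $f_\nu$ under the mean integrated squared error (MISE).

**Examples of application.** In the sensor network described in [7], $V_i$ is the unidentified sensor that sent the $i$-th reading. Some sensors may transmit rarely, and others may have nearly identical schedules. Removing their influence exactly then costs a large variance, even when leaving it in would cause little bias.

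Mixtures with known varying weights are usually treated with the unbiased weights of Maiboroda [15]; see [16] for wavelet density estimation and [11] for kernel regression. Ill-conditioned weights are studied in [1] for testing problems, and density estimation with unknown weights in [12]. For (1), the best adaptive result we know is [7, Theorem 2]. It reaches the benchmark
$$v_n=(z_n/n)^{2s/(2s+1)}$$
up to a logarithmic factor over $B^s_{p,r}(M)$, provided $s>1/p$ when $p<2$. That paper leaves the optimality of $v_n$ open and suggests block thresholding [4] to remove the logarithm.

A related problem is location estimation under mean-shift contamination with Gaussian noise, where Chebyshev polynomials [6] and characteristic functions [13] give logarithmic gains. We use both ideas, here for a whole function and an unknown noise law.

**Contributions.** We introduce an explicit rate $\rho_n$, computed from the probabilities of the labels, and prove that it is a minimax lower bound for every choice of these probabilities. We construct an adaptive estimator that attains $\rho_n$ whenever a polynomial rate is possible at all. For well-conditioned weights, $\rho_n\asymp v_n$, which settles the question of [7] in that case. In general, $\rho_n$ can be smaller than $v_n$ by a power of $n$, and it can contain a factor $(\ln\ln n/\ln n)^2$. We do not need an invertible Gram matrix, and we relax $s>1/p$ to $s>1/p-1/2$.

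**Paper organization.** Sections 2 and 3 fix the assumptions and the wavelet notation. Section 4 defines the estimators and Section 5 states the theorems. Section 6 works out an example, Section 7 concludes, and Section 8 contains the proofs.

## 2 Model assumptions

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_\nu$ for the $\nu$-th basis vector of $\mathbb R^m$, and $[x]_t=\max(-t,\min(x,t))$.

**Assumptions on $(f_d)$ and $(\xi_i)$.** There are known constants $C_*,\sigma>0$ such that $\sup_{d,x}|f_d(x)|\le C_*$ and $\mathbb E\xi_1^2\le\sigma^2$. As in [7], no smoothness is required of $f_d$ for $d\neq\nu$.

**Assumptions on $(V_i)$.** The $n\times m$ matrix $W$ with entries $w_d(i)=\mathbb P(V_i=d)$ is known and otherwise arbitrary. Put $G=W^TW$ and, for $D\ge1$,
$$b_D=(\mathrm I+G/D)^{-1}\mathbf e_\nu,\qquad a_D=Wb_D/D,\qquad \Lambda(D)=b_D(\nu). \tag{2}$$
Direct computation gives
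$$W^Ta_D=\mathbf e_\nu-b_D,\qquad |b_D|^2+D|a_D|^2=\Lambda(D). \tag{3}$$
Thus $a_D$ is a vector of ridge weights, as in linear minimax estimation [10]. The quantity $\Lambda(D)$ measures the squared bias plus the variance incurred when they are used to estimate $D$ coefficients.

Let $\lambda_1,\dots,\lambda_m\in[0,n]$ be the eigenvalues of $G$, and let $\pi_d$ be the squared coordinates of $\mathbf e_\nu$ in an associated orthonormal eigenbasis. Then
$$\Lambda(D)=\sum_{d=1}^m\pi_d\frac{D}{D+\lambda_d}. \tag{4}$$
In particular,
$$\Lambda\text{ is nondecreasing},\qquad \Lambda(D)/D\text{ is nonincreasing},\qquad \frac D{D+n}\le\Lambda(D)\le1. \tag{5}$$
If $G$ is invertible, the quantity used in [7] is $z_n=n(G^{-1})_{\nu\nu}$, and $\Lambda(D)\le Dz_n/n$.

## 3 Wavelets and Besov balls

**Wavelet basis.** We use a boundary-corrected Daubechies basis [8] of $\mathbb L^2([0,1])$. It consists of $\phi_{\tau,k}$, $0\le k<2^\tau$, and $\psi_{j,k}$, $j\ge\tau$, $0\le k<2^j$. It is orthonormal and $\int\psi_{j,k}=0$. For some $L\ge1$, we have $\|\psi_{j,k}\|_\infty\le L2^{j/2}$, each $\psi_{j,k}$ is supported in an interval of length at most $L2^{-j}$, and each point lies in at most $L$ of the intervals of a given level. These three bounds also hold for $\phi_{\tau,k}$.

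We write $\alpha_k=\langle f_\nu,\phi_{\tau,k}\rangle$, $\beta_{j,k}=\langle f_\nu,\psi_{j,k}\rangle$ and $\beta_j=(\beta_{j,k})_k$.

**Besov balls.** For $s,M>0$ and $p,r\in[1,\infty]$, we say that $f_\nu\in B^s_{p,r}(M)$ if
$$2^{\tau(1/2-1/p)}\|\alpha\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$

## 4 Estimators

Let $j_1$ be the smallest integer $j\ge\tau$ with $2^j\ge n$.

**Subsamples.** Proposition 1 gives a deterministic partition $I_1,I_2,I_3$ of $\{1,\dots,n\}$ with the following property. Define $a_D^{(l)},b_D^{(l)}$ by (2) after setting the rows of $W$ outside $I_l$ to zero. Then, for all $D\ge1$,
$$W^Ta_D^{(l)}=\mathbf e_\nu-b_D^{(l)},\qquad |b_D^{(l)}|^2+D|a_D^{(l)}|^2\le5m^2\Lambda(D). \tag{6}$$

**Thresholding rule.** Let $(\eta_j)_{\tau\le j\le j_1}$ be positive and nondecreasing. A *block* is a maximal set of levels sharing the same value of $\lceil\log_2\eta_j\rceil$. We denote by $J$ the top level of the block containing $j$, so that $\eta_j\le\eta_J\le2\eta_j$.

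Let $h(x)=x\ln^2(e^2/x)$ and $h(0)=0$. This function is increasing and subadditive on $[0,1]$, with $4x\le h(x)\le4$. For a set $A$ of indices $(j,k)$ in a block $B$, let $A_j$ be its part at level $j$, and put
$$\operatorname{pen}(A)=\kappa\eta_J\min\Big\{1,\sum_{j\in B}h(2^{-j}\#A_j)\Big\}.$$
Given an array $(y_{j,k})$, the rule keeps in each block a set $\widehat A$ minimizing
$$\sum_{(j,k)\notin A}y_{j,k}^2+4\operatorname{pen}(A),$$
and sets the other entries to zero. The constant $\kappa$ is large enough in terms of $m,C_*,\sigma$ and the basis only.

This is a penalty of Birgé–Massart type [3]. We cap it so that a bias shared by many levels is paid for only once.

**Ridge thresholding estimator.** Take $\eta_j=\Lambda(2^j)$, and set
$$\widehat\alpha_k=\sum_{i\in I_1}\big[a_1^{(1)}(i)Y_i\phi_{\tau,k}(X_i)\big]_{\sqrt{\Lambda(1)}},\qquad
\widehat\beta_{j,k}=\sum_{i\in I_1}\big[a_{2^J}^{(1)}(i)Y_i\psi_{j,k}(X_i)\big]_{\sqrt{2^{-J}\eta_J}}.$$
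Truncating the summands is an idea of [9], also used in [7]. Apply the thresholding rule to $(\widehat\beta_{j,k})$, form the wavelet series with coarse coefficients $\widehat\alpha_k$, and clip it to $[-C_*,C_*]$. The result is $\widehat f^R$.

**Corrected estimator.** The bias of $\widehat f^R$ comes from the other components. To reduce it, we pass the residuals through a function that has slope one at zero but is uniformly small.

For odd $q\ge1$, let $P_q(x)=\sin(q\arcsin x)$, which is the Chebyshev polynomial of degree $q$ up to sign. With $\omega_q=1/(q(\sigma+2C_*))$, define $S_q$ and $c_{q,\ell}$ by
$$S_q(t)=\frac{2C_*}{q}P_q\Big(\frac{\sin(\omega_qt)}{2C_*\omega_q}\Big)=\sum_{|\ell|\le q}c_{q,\ell}e^{\mathrm i\ell\omega_qt}.$$
We estimate $\varphi(\omega)=\mathbb Ee^{\mathrm i\omega\xi_1}$ by the point $\widehat\varphi(\omega)$ of the disc $\{|z-1|\le1/2\}$ nearest to
$$\sum_{i\in I_2}a_1^{(2)}(i)\exp\big(\mathrm i\omega(Y_i-\widehat f^R(X_i))\big). \tag{7}$$
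The deconvolved version of $S_q$ is the real function
$$\Psi_q(t)=\sum_{|\ell|\le q}c_{q,\ell}\,e^{\mathrm i\ell\omega_qt}/\widehat\varphi(\ell\omega_q).$$

Call an odd $q$ *admissible at level $j$* if $q^{64q}\Lambda(2^j)\le1$. The value $q=1$ is always admissible. Put
$$\eta_j^*=\min\big\{q^{-2}\Lambda(q^{4q}2^j):q\text{ admissible at level }j\big\}.$$
This sequence is nondecreasing, and $\eta_j^*\le\Lambda(2^j)$. In a block of $(\eta_j^*)$ with top level $J$, let $q$ attain $\eta_J^*$, let $D=q^{4q}2^J$, and set
$$\widehat\beta^*_{j,k}=\langle\widehat f^R,\psi_{j,k}\rangle+\sum_{i\in I_3}\Big[a_D^{(3)}(i)\Psi_q\big(Y_i-\widehat f^R(X_i)\big)\psi_{j,k}(X_i)\Big]_{\sqrt{2^{-J}\eta_J^*}}.$$

Apply the thresholding rule associated with $(\eta_j^*)$ to this array, obtaining vectors $\bar\beta_j$. Let $\widetilde\beta_j$ be the projection of $\bar\beta_j$ on the Euclidean ball with center $\widehat\beta_j$ and squared radius $2\kappa\Lambda(2^j)$. The corrected estimator is
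$$\widehat f^C=\Big[\sum_k\widehat\alpha_k\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\widetilde\beta_{j,k}\psi_{j,k}\Big]_{C_*}.$$
Neither estimator uses $s,p,r,M$ or the law of the noise.

## 5 Results

Let $\mathcal F$ be the set of all $(f_1,\dots,f_m,\text{law of }\xi_1)$ that satisfy the assumptions of Section 2 and have $f_\nu\in B^s_{p,r}(M)$. Put
$$\mathcal R(\widehat f)=\sup_{\mathcal F}\mathbb E\|\widehat f-f_\nu\|_2^2.$$
Let $K_n\sim\ln n/\ln\ln n$ be the largest integer $q$ with $q^q\le n$. Define
$$u_n=\inf_{D\ge1}\{D^{-2s}+\Lambda(D)\},\qquad \Lambda_*(D)=\min_{q\in\{1,\dots,K_n\}}\frac{\Lambda(q^qD)}{q^2},$$
$$\rho_n=\Lambda(1)+\inf_{D\ge1}\{D^{-2s}+\Lambda_*(D)\}.$$
By (5),
$$u_n/K_n^2\le\rho_n\le2u_n,\qquad \tfrac12n^{-2s/(2s+1)}\le u_n\le2. \tag{8}$$
The constants below may depend on $m,C_*,\sigma,s,p,r,M$ and the basis. They never depend on $n$ or $W$.

**Theorem 1 (Convergence rate of $\widehat f^R$).** *Let $s>(1/p-1/2)_+$. For every $W$,*
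$$\mathcal R(\widehat f^R)\le Cu_n.$$

Under the assumptions of [7], the choice $D=(n/z_n)^{1/(2s+1)}$ gives $u_n\le2v_n$. So Theorem 1 already removes the logarithm from [7, Theorem 2], on a larger range of Besov balls.

**Theorem 2 (Convergence rate of $\widehat f^C$).** *Let $s>(1/p-1/2)_+$ and $\varepsilon\in(0,1]$. For every $W$ such that $u_n\le n^{-\varepsilon}$,*
$$\mathcal R(\widehat f^C)\le C\rho_n.$$
*The constant also depends on $\varepsilon$, but the estimator does not.*

**Theorem 3 (Lower bound).** *Let $s>0$. For every $W$ and every estimator $\widehat f$,*
$$\mathcal R(\widehat f)\ge c\rho_n.$$

Suppose that, along a sequence of matrices $W$, some estimator converges at a polynomial rate. Theorem 3 and (8) then give $u_n\le n^{-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Hence, for $s>(1/p-1/2)_+$, **whenever polynomial convergence is possible, the minimax rate is $\rho_n$ and $\widehat f^C$ attains it adaptively.**

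**Corollary 1 (Well-conditioned weights).** *Let $s>(1/p-1/2)_+$. Suppose that $G$ is invertible, that $\min_d\lambda_d\ge c'n/z_n$ for a fixed $c'>0$, and that $v_n\le K_n^{-2}$. Then the minimax risk is of order $v_n$, and $\widehat f^R$ attains it.*

## 6 An example

Take $m=2$, $\nu=1$, $s=1$ and $n\ge16$ even. For a fixed $a\in[0,1)$, let
$$w_2(i)=n^{-1/4}\big(1+(-1)^in^{-a/2}\big),\qquad w_1(i)=1-w_2(i).$$
The matrix $\Gamma=G/n$ has $\Gamma_{22}=n^{-1/2}(1+n^{-a})$, $\det\Gamma=n^{-1/2-a}$ and trace in $[1/2,1]$. Hence $z_n=1+n^a$, and [7] applies for large $n$. With $x=D/n$,
$$\Lambda(D)=\frac{x(\Gamma_{22}+x)}{\det\Gamma+x\operatorname{tr}\Gamma+x^2}\asymp\min(1,x)+\min(n^{-1/2},n^ax).$$

It follows that $\inf_D\{D^{-2}+\Lambda_*(D)\}\asymp\min(v_n,n^{-1/2}K_n^{-2})$. For the lower bound, use $q^{q-2}\ge1$. For the upper bound, take either $q=1$, or $D=n^{1/3}$ and the largest $q$ with $q^q\le n^{1/6}$. Adding $\Lambda(1)\asymp\min(n^{-1/2},n^{a-1})$ gives the following rates.

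| Range of $a$ | Bound of [7] | Minimax rate |
|---|---|---|
| $0\le a<1/4$ | $(n^{a-1}\ln n)^{2/3}$ | $n^{-2(1-a)/3}$ |
| $1/4\le a<1/2$ | $(n^{a-1}\ln n)^{2/3}$ | $n^{-1/2}(\ln\ln n/\ln n)^2$ |
| $1/2\le a<1$ | $(n^{a-1}\ln n)^{2/3}$ | $n^{-1/2}$ |

The gain is a power of $n$ for every $a>1/4$. The unbiased coarse coefficients of [7] have variance at least $\mathbb E(\xi_1^2)z_n/n$. For $a>1/2$, no change in the thresholding of the detail coefficients can therefore make that estimator optimal.

## 7 Conclusion and perspectives

The difficulty of model (1) is governed by the function $\Lambda$, and the number $z_n$ alone does not determine it. Three points remain open.

- When no polynomial rate is possible, Theorems 1 and 3 locate the minimax risk only within a factor of order $K_n^2$.
- We have not optimized the dependence of the constants on $m$.
- The gain of $\widehat f^C$ over $\widehat f^R$ is asymptotic. Practical use would require calibrating its numerical constants.

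## 8 Proofs

The constants $C,c>0$ may change from line to line. A constant is *structural* if it depends only on $m,C_*,\sigma$ and the basis. For an array $y$, we denote by $y_A$ its restriction to $A$. The total variation norm of a signed measure $\mu$ is $\|\mu\|$.

For $p>2$, Hölder's inequality gives $B^s_{p,r}(M)\subseteq B^s_{2,r}(M)$. In the upper bounds we therefore assume $p\le2$, and put
$$\gamma=p(s+1/2)-1>0.$$

### 8.1 Auxiliary results

**Proposition 1.** *There is a partition, depending only on $W$, for which (6) holds.*

**Proof of Proposition 1.** We use a rounding argument in the style of [2]. Let $\mathbf w_i^T$ be the rows of $W$, so that $|\mathbf w_i|\le1$. The polytope
$$\Big\{x\in[0,1]^n:\sum_ix_i\mathbf w_i\mathbf w_i^T=G/2\Big\}$$
is nonempty, and a vertex $x$ has at most $m^2$ coordinates in $(0,1)$. The Gram matrix $G_1$ of the rows in $I_1=\{i:x_i=1\}$ thus satisfies $G/2-m^2\mathrm I\preceq G_1\preceq G/2$.

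Split the complement in the same way. All three Gram matrices then satisfy $G_l\succeq G/4-m^2\mathrm I$. For $D\ge1$, this gives $\mathrm I+G/D\preceq5m^2(\mathrm I+G_l/D)$. Invert this inequality and apply (3) to each subsample. ∎

**Proposition 2.** *Let $(X_i,R_i)$ be independent pairs. Fix $j$ and $t>0$, put $Z_{i,k}=R_i\psi_{j,k}(X_i)$, and assume that $\sum_i\mathbb EZ_{i,k}^2\le C_1t^2$ for all $k$. Let $\zeta_k=\sum_i([Z_{i,k}]_t-\mathbb EZ_{i,k})$. There are a constant $C_0=C_0(C_1,L)$ and a random variable $\Xi_j\ge0$ such that*
$$|\zeta_A|^2\le C_0t^22^jh(2^{-j}\#A)+\Xi_j\quad\text{for all }A,\qquad(\mathbb E\Xi_j^2)^{1/2}\le C_0t^22^{-j}. \tag{9}$$
*The same holds with $\phi_{\tau,k}$ in place of $\psi_{j,k}$.*

**Proof of Proposition 2.** By scaling, take $t=1$. Put $N=2^j$. Since $|[z]_1-z|\le z^2$, we have $|\mathbb E\zeta_k|\le C_1$.

Fix a set $A$ of size $\ell$ and a choice of signs. The variables $\sum_{k\in A}\pm[Z_{i,k}]_1$ are independent and bounded by $L$, and their variances sum to at most $LC_1\ell$. By Bernstein's inequality,
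$$\mathbb P\Big(\sum_{k\in A}\pm\zeta_k>C(\ell+x)\Big)\le e^{-x},\qquad x\ge0.$$
There are at most $(2eN/\ell)^\ell$ signed sets of size $\ell$. Take $x=\ell\ln(4eN/\ell)+y$ and sum over these sets and over $\ell$. We obtain a variable $U\ge0$, with $\mathbb P(U>y)\le e^{-y}$, such that for every $\ell$ the $\ell$-th largest $|\zeta_k|$ is at most $C(\ln(e^2N/\ell)+U/\ell)$. Therefore
$$|\zeta_A|^2\le C\sum_{\ell\le\#A}\ln^2(e^2N/\ell)+CU^2\le CNh(\#A/N)+CU^2.$$
If $A\ne\emptyset$, then $Nh(\#A/N)\ge\ln^2N$. We may thus take $\Xi_j=C(U-2\ln N)_+^2$, whose second moment is at most $CN^{-2}$. ∎

**Proposition 3.** *On a block $B$, suppose that*
$$y_{j,k}=\theta_{j,k}+\langle g,\psi_{j,k}\rangle+\zeta_{j,k},\qquad\|g\|_\infty^2\le C_0\eta_J,$$
*where each $(\zeta_{j,k})_k$ satisfies the first inequality of (9) with $t^2=2^{-J}\eta_J$. Let $\kappa\ge2C_0(L+8)$, and let $\widehat\theta$ be the thresholded array. Then:*

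(a) $|\widehat\theta-\theta|^2\le5|\theta_{A^c}|^2+10\operatorname{pen}(A)+14\sum_{j\in B}\Xi_j$ *for every $A$;*

(b) $(\widehat\theta_{j,k}-\theta_{j,k})^2\le10\kappa\eta_Jh(2^{-j})+4\Xi_j$;

(c) $|y_j-\theta_j|^2\le\kappa\eta_J+2\Xi_j$.

**Proof of Proposition 3.** Put $\epsilon=y-\theta$. Bessel's inequality and the bound on the supports give
$$\sum_{(j,k)\in A}\langle g,\psi_{j,k}\rangle^2\le C_0\eta_J\min\Big\{1,L\sum_j2^{-j}\#A_j\Big\}.$$
Combining this with (9), $4x\le h(x)\le4$ and $\sum_{j\in B}2^{j-J}\le2$, we get
$$|\epsilon_A|^2\le\operatorname{pen}(A)+2\sum_{j:A_j\ne\emptyset}\Xi_j. \tag{10}$$
Taking for $A$ a whole level proves (c).

If $(j,k)\notin\widehat A$, comparison with $\widehat A\cup\{(j,k)\}$ and subadditivity give $y_{j,k}^2\le4\kappa\eta_Jh(2^{-j})$. Together with (10) for a singleton, this proves (b).

Let $\Xi=2\sum_{j\in B}\Xi_j$. The minimality of $\widehat A$ and (10) yield
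$$|y_{A\setminus\widehat A}|^2+4\operatorname{pen}(\widehat A)\le|y_{\widehat A\setminus A}|^2+4\operatorname{pen}(A)\le2|\theta_{A^c}|^2+2\operatorname{pen}(\widehat A)+2\Xi+4\operatorname{pen}(A).$$
Also,
$$|\widehat\theta-\theta|^2=|\epsilon_{\widehat A}|^2+|\theta_{\widehat A^c}|^2\le\operatorname{pen}(\widehat A)+|\theta_{A^c}|^2+2|y_{A\setminus\widehat A}|^2+2\operatorname{pen}(A)+3\Xi.$$
These two inequalities imply (a). ∎

**Proposition 4.** *On $\mathcal F$,*
$$\sum_{j>j_1}|\beta_j|^2\le Cn^{-sp}\le Cu_n^{1+\gamma}. \tag{11}$$
*Suppose also that $\tau\le j_0\le j_1$ and $R>0$ satisfy*
$$2^{-2sj_0}\le R,\qquad\eta_{j_0+i}\le R\,2^i(1+i)^2\quad(0\le i\le j_1-j_0). \tag{12}$$
*For each block, put $H_B=\min_A\{|\beta_{A^c}|^2+\operatorname{pen}(A)\}$, with complements taken in the block. Then*
$$\sum_BH_B\le CR,\qquad\sum_{B:\ \min B>j_0+i}H_B\le CR\,2^{-i\gamma/2}\quad(i\ge0).$$

**Proof of Proposition 4.** We have $\|\beta_j\|_{\ell^p}^p\le C2^{-j\gamma}$. Boundedness of $f_\nu$ gives $|\beta_{j,k}|\le C2^{-j/2}$. Hence $|\beta_j|^2\le C2^{-jsp}$, and (11) follows from (8).

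Let $t^2=R2^{-j_0}$. Put in $A$ all indices with $j\le j_0$, and all those with $|\beta_{j,k}|>t$. For $j=j_0+i>j_0$, we have $t^{-p}\|\beta_j\|_{\ell^p}^p\le C2^{j_0-i\gamma}$. Thus
$$2^{-j}\#A_j\le C2^{-i(1+\gamma)},\qquad\sum_{k\notin A_j}\beta_{j,k}^2\le CR2^{-i\gamma},\qquad\eta_Jh(2^{-j}\#A_j)\le CR(1+i)^42^{-i\gamma}.$$
Summing controls all discarded coefficients, and the penalties of the blocks lying above $j_0$. The other blocks have distinct values of $\lceil\log_2\eta_J\rceil$, all at most $\lceil\log_2\eta_{j_0}\rceil$. Their penalties therefore sum to at most $4\kappa\eta_{j_0}\le4\kappa R$. ∎

**Proposition 5.** *There is a structural constant $C$ such that, for odd $q$ and $|t|\le2C_*$,*
$$|S_q(t)|\le2C_*/q,\qquad|S_q(t)-t|\le Cq^3t^2,\qquad\sum_\ell|c_{q,\ell}|\le Cq^{2q-1}.$$

**Proof of Proposition 5.** The argument of $P_q$ lies in $[-1,1]$, which gives the first bound. We have $S_q(0)=0$ and $S_q'(0)=1$. Markov's polynomial inequality gives $|P_q'|\le q^2$ and $|P_q''|\le q^4$ on $[-1,1]$. Hence $|S_q''|\le Cq^3$, and the second bound follows.

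By the Chebyshev recurrence, the absolute values of the coefficients of $P_q$ sum to at most $3^q$. Expanding the powers of the sine gives
$$\sum_\ell|c_{q,\ell}|\le\frac{2C_*}q\Big(\frac{3q(\sigma+2C_*)}{2C_*}\Big)^q\le Cq^{2q-1}.\qquad∎$$

The last three propositions are used for the lower bound. In the *extended model*, for each $d\ne\nu$, the value $f_d(X_i)$ is replaced by a fresh draw from $Q_{d,X_i}$, where $(Q_{d,x})_x$ is a Markov kernel into $[-C_*,C_*]$. The assumptions on $f_\nu$ and on the noise are those of $\mathcal F$.

**Proposition 6.** *If $|\widehat f|\le C_*$, the MISE of $\widehat f$ at any parameter of the extended model is at most $\mathcal R(\widehat f)$.*

**Proof of Proposition 6.** Divide $[0,1]$ into $N$ equal cells and attach an independent uniform variable to each cell. For $d\ne\nu$, let $f_d(x)$ be the quantile of $Q_{d,x}$ evaluated at the variable attached to the cell of $x$. This defines a prior on $\mathcal F$.

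Given design points lying in distinct cells, the responses have the same law under this prior as in the extended model. Two design points share a cell with probability at most $n^2/N$. The loss is bounded, so it suffices to let $N\to\infty$. ∎

Let $g_0$ be the $\mathcal N(0,\sigma^2/4)$ density, and put $c_0=\min(C_*,\sigma/4)$. The next bound is standard in moment-matching arguments [5, 18].

**Proposition 7.** *Let $P$ be a probability measure and $\mu$ a signed measure, both on $[-c_0,c_0]$. If $\mu$ annihilates the polynomials of degree less than $\ell$, where $\ell\ge0$, then*
$$\int\frac{(g_0*\mu)^2}{g_0*P}\le\frac{e^{3/2}\|\mu\|^2}{\ell!}.$$

**Proof of Proposition 7.** Rescale so that $g_0$ has variance one, and translate so that $P$ is centered. Both measures are then carried by $[-1,1]$. Jensen's inequality gives $g_0*P\ge e^{-1/2}g_0$. Finally,
$$\int\frac{(g_0*\mu)^2}{g_0}=\iint e^{xx'}\mu(dx)\mu(dx')=\sum_{i\ge\ell}\frac{(\int x^i\,d\mu)^2}{i!}\le\frac{e\|\mu\|^2}{\ell!}.\qquad∎$$

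**Proposition 8.** *Let $\mathcal Q=\{1,2,4,\dots\}\cap[1,K_n]$. For $D\ge1$,*
$$\Sigma(D):=\sum_{q\in\mathcal Q}q\,\Lambda(q^qD)^{-1/2}\le C\Lambda_*(D)^{-1/2}.$$

**Proof of Proposition 8.** By (4), $\Lambda(x)$ is within a factor $2m$ of $\max_d\pi_d\min(1,x/\lambda_d)$. At each $x$, this maximum equals one of at most $2m$ fixed functions, each either constant or proportional to $x$. Group the $q\in\mathcal Q$ according to the function that occurs at $x=q^qD$.

Within a group, the terms of $\Sigma(D)$ are, up to a factor $\sqrt{2m}$, proportional either to $q$ or to $q^{1-q/2}$. For both sequences, the sum over any finite set of powers of two is at most three times the largest term. Every term of $\Sigma(D)$ is at most $\Lambda_*(D)^{-1/2}$, and the result follows. ∎

### 8.2 Proofs of the main results

**Proof of Theorem 1.** By (6) and $\mathbb E(Y_i^2\mid X_i)\le C_*^2+\sigma^2$, Proposition 2 applies to $\widehat\beta_{j,k}$ with $t^2=2^{-J}\eta_J$ and a structural $C_1$. The expectation of the untruncated sum is $\beta_{j,k}+\langle g,\psi_{j,k}\rangle$, where
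$$g=-\sum_db^{(1)}_{2^J}(d)f_d,\qquad\|g\|_\infty^2\le5m^3C_*^2\eta_J.$$
So Proposition 3 applies with $\theta=\beta$ and a structural $\kappa$.

By (5), $t^2\le\Lambda(1)$. Treating $\widehat\alpha$ in the same way, we obtain from Proposition 2
$$(\mathbb E\Xi_j^2)^{1/2}\le C2^{-j}\Lambda(1),\qquad\mathbb E|\widehat\alpha-\alpha|^4\le C\Lambda(1)^2. \tag{13}$$

Choose $D$ with $D^{-2s}+\Lambda(D)\le2u_n$. Let $j_0$ be the first level $j\ge\tau$ with $2^j\ge\min(D,n)$. By (5) and (8), condition (12) holds with $R=Cu_n$.

Put $\Delta=f_\nu-\widehat f^R$. Clipping does not increase the error, so Propositions 3(a) and 4 give
$$\|\Delta\|_2^2\le|\widehat\alpha-\alpha|^2+Cu_n+14\sum_j\Xi_j.$$
Since $\Lambda(1)\le u_n$, it follows from (13) that
$$\mathbb E\|\Delta\|_2^4\le Cu_n^2. \tag{14}$$
This implies the theorem. ∎

**Proof of Theorem 2.** We may assume that $n$ is large, because the loss is bounded and $\rho_n\ge1/(n+1)$. Call a quantity *negligible* if it is at most $C(\ln n)^Cu_n^{1+c}$. By (8) and $u_n\le n^{-\varepsilon}$, a negligible quantity is at most $C\rho_n$. There are at most $C\ln n$ levels, and (5) shows that every admissible $q$ is at most $C\ln n$.

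*Fourth moment of $\Delta$.* Keep $j_0$ and the blocks from the preceding proof. Choose $i\ge0$ with $2^i\le u_n^{-1/4}<2^{i+1}$. Write the error of $\widehat f^R$ before clipping as $\Delta_1+\Delta_2$, where $\Delta_1$ contains the coarse coefficients and the blocks with $\min B\le j_0+i$.

On these blocks, $\eta_J\le Cu_n^{3/4}$. Proposition 3(b) and the localization of the wavelets give
$$\|\Delta_1\|_\infty\le C|\widehat\alpha-\alpha|+C\sum_{j=\tau}^{j_1}\big(u_n^{3/4}\ln^2n+2^j\Xi_j\big)^{1/2}.$$
By (13), $\mathbb E\|\Delta_1\|_\infty^4\le C(\ln n)^8u_n^{3/2}$. Propositions 3(a) and 4, together with (13), give
$$\mathbb E\|\Delta_2\|_2^2\le Cu_n\big(2^{-i\gamma/2}+2^{-i}+u_n^\gamma\big).$$
Since $|\Delta|\le\min(2C_*,|\Delta_1|+|\Delta_2|)$, we have $\Delta^4\le C(\Delta_1^4+\Delta_2^2)$. Hence
$$\mathbb E\|\Delta\|_4^4\ \text{ is negligible.} \tag{15}$$

*Error of $\widehat\varphi$.* Every frequency in use satisfies $|\omega|\le1/\sigma$. So $|\varphi(\omega)-1|\le\sigma^2\omega^2/2\le1/2$, and projection on the disc cannot increase the error.

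Given the first subsample, the mean of (7) is
$$\varphi(\omega)\Big(\int_0^1e^{\mathrm i\omega\Delta}-\sum_db_1^{(2)}(d)\int_0^1e^{\mathrm i\omega(f_d-\widehat f^R)}\Big).$$
It is within $C(\|\Delta\|_2+\Lambda(1)^{1/2})$ of $\varphi(\omega)$. The summands of (7) are conditionally independent and bounded by $|a_1^{(2)}(i)|$. The conditional fourth central moment is thus at most $C|a_1^{(2)}|^4\le C\Lambda(1)^2$. By (14),
$$\mathbb E|\widehat\varphi(\omega)-\varphi(\omega)|^4\le Cu_n^2.$$

Let $\mathcal E$ be the event that $|\widehat\varphi-\varphi|\le u_n^{1/8}$ at all frequencies in use. There are at most $C\ln^2n$ of them, so $\mathbb P(\mathcal E^c)\le C(\ln n)^2u_n^{3/2}$. The contribution of $\mathcal E^c$ to the MISE is therefore negligible.

*Effect of the projection.* By Proposition 3(c), $\beta_j$ is within $\sqrt{2\Xi_j}$ of the ball that defines $\widetilde\beta_j$. Projection on a ball is 1-Lipschitz, so
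$$|\widetilde\beta_j-\beta_j|^2\le2\min\big\{|\bar\beta_j-\beta_j|^2,\ 8\kappa\Lambda(2^j)\big\}+4\Xi_j. \tag{16}$$
From now on, blocks are those of $(\eta_j^*)$. By (16) and (13), the blocks with $\Lambda(2^J)<u_n^2$ contribute at most $Cu_n^2\ln n+C\Lambda(1)\le C\rho_n$ to the MISE.

*Blocks with $\Lambda(2^J)\ge u_n^2$.* Fix such a block, with its $q$ and $D$. Admissibility gives $q^{2q}\le u_n^{-1/16}$. Condition on the first two subsamples and work on $\mathcal E$. Averaging $\Psi_q(t+\xi)$ over an independent noise variable $\xi$ gives
$$F_q(t)=\sum_\ell c_{q,\ell}\,e^{\mathrm i\ell\omega_qt}\,\frac{\varphi(\ell\omega_q)}{\widehat\varphi(\ell\omega_q)}.$$
By Proposition 5 and $|\widehat\varphi|\ge1/2$, the following bounds hold with structural constants:
$$\|\Psi_q\|_\infty\le Cq^{2q-1},\qquad\|F_q-S_q\|_\infty+\|F_q'-S_q'\|_\infty\le Cu_n^{1/16}/q. \tag{17}$$
In particular, $|F_q|\le C/q$ on $[-2C_*,2C_*]$.

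By (6) and (17),
$$|a_D^{(3)}|^2\|\Psi_q\|_\infty^2\le Cq^{4q-2}\Lambda(D)/D=C2^{-J}\eta_J^*.$$
Proposition 2 therefore applies conditionally. Its remainders $\Xi_j^*$ have conditional mean at most $C2^{-j}2^{-J}\eta_J^*\le C2^{-j}\Lambda(1)$.

By (6) and $\int\psi_{j,k}=0$, the untruncated version of $\widehat\beta^*_{j,k}$ has conditional mean
$$\beta_{j,k}+\langle T_q,\psi_{j,k}\rangle+\langle g,\psi_{j,k}\rangle,$$
where
$$T_q=F_q(\Delta)-F_q(0)-\Delta,\qquad g=-\sum_db_D^{(3)}(d)F_q(f_d-\widehat f^R).$$
We have $\|g\|_\infty^2\le C\Lambda(D)/q^2=C\eta_J^*$, again with a structural constant. Apply Proposition 3(a) with $\theta_{j,k}=\beta_{j,k}+\langle T_q,\psi_{j,k}\rangle$. With Bessel's inequality, it gives
$$\sum_{j\in B}|\bar\beta_j-\beta_j|^2\le C\Big(H_B+\|T_q\|_2^2+\sum_{j\in B}\Xi_j^*\Big).$$

Proposition 5 and (17) imply $|T_q|\le Cq^3\Delta^2+Cu_n^{1/16}|\Delta|$. By (14) and (15), $\mathbb E(\|T_q\|_2^2\mathbf 1_{\mathcal E})$ is negligible, even after summation over the blocks. Collecting these bounds with (11), (13) and (16), we obtain
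$$\mathbb E\|\widehat f^C-f_\nu\|_2^2\le C\rho_n+C\sum_BH_B. \tag{18}$$

*Upper bound for $\sum_BH_B$.* It remains to verify (12) for $(\eta_j^*)$ with $R=C\rho_n$. Choose $D_0\ge1$ and $q_0\le K_n$ such that
$$D_0^{-2s}+q_0^{-2}\Lambda(q_0^{q_0}D_0)\le2\rho_n.$$
Now let $j_0$ be the first level $j\ge\tau$ with $2^j\ge\min(D_0,n)$. By (11), $n^{-2s}\le n^{-sp}$ is negligible, so $2^{-2sj_0}\le C\rho_n$. By (5), for large $n$,
$$\Lambda(2^{j_0})\le\Lambda(q_0^{q_0}2^{j_0})\le Cq_0^2\rho_n\le n^{-\varepsilon/2}.$$

Let $q_1$ be the largest odd integer not exceeding $\max(1,\varepsilon q_0/256)$. Then
$$q_1\ge cq_0,\qquad q_1^{4q_1}\le q_0^{q_0},\qquad q_1^{64q_1}\le n^{\varepsilon/4}.$$
If $2^i\le n^{\varepsilon/4}$, then $q_1$ is admissible at level $j_0+i$, and
$$\eta^*_{j_0+i}\le q_1^{-2}2^i\Lambda(q_0^{q_0}2^{j_0})\le C2^i\rho_n.$$
If $2^i>n^{\varepsilon/4}$, then $q_0\le Ci$, and the choice $q=1$ gives $\eta^*_{j_0+i}\le C2^ii^2\rho_n$. Thus (12) holds. Proposition 4 and (18) finish the proof. ∎

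**Proof of Theorem 3.** Clipping an estimator does not increase its risk. By Proposition 6, we may therefore work in the extended model.

We use the following form of Assouad's lemma [17, Theorem 2.12 and Lemma 2.6]. Suppose that hypotheses indexed by $\epsilon\in\{-1,1\}^N$ have targets $f_0+\sum_k\epsilon_kg_k$, with orthogonal functions $g_k$. Suppose also that the Kullback–Leibler divergence between neighboring hypotheses is at most $C'$. Then the maximal MISE of any estimator is at least $ce^{-C'}\sum_k\|g_k\|_2^2$. We bound Kullback–Leibler divergences by $\chi^2$ divergences.

*Lower bound by $\Lambda(1)$.* Put $x=b_1/(4\sqrt{\Lambda(1)})$. By (2) and (3),
$$x(\nu)=\sqrt{\Lambda(1)}/4,\qquad|x|\le1/4,\qquad|Wx|\le1/4.$$
Fix $c_1\in(0,c_0/2]$ such that all constant functions with values in $[0,c_1]$ lie in the Besov ball. Let
$$\mu=\delta_{c_1}-\delta_0,\qquad P=\delta_0+x(\nu)\mu,\qquad Q=(\delta_0+\delta_{c_1})/2,\qquad t=c_1x(\nu).$$
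Consider two hypotheses.

- Under the first, $f_\nu=0$, the noise has density $g_0$, and $Q_d=P*Q-x(d)\mu$ for $d\ne\nu$.
- Under the second, $f_\nu=t$, the noise has density $g_0*P*\delta_{-t}$, and $Q_d=Q*\delta_t$ for $d\ne\nu$.

The measure $P*Q$ gives mass at least $3/8$ to each of $0$ and $c_1$, so all the $Q_d$ are probability measures on $[0,2c_1]$. Both noise laws are centered and have variance at most $\sigma^2$.

The two densities of $Y_i$ differ by $(Wx)(i)\,g_0*\mu$. By Proposition 7, the divergence between the two samples is at most $C|Wx|^2\le C$. Hence $\mathcal R(\widehat f)\ge ct^2\ge c\Lambda(1)$.

*Moment-matching measures.* For the second term of $\rho_n$, the noise has density $g_0$ throughout. Fix $j\ge\tau$, put $D=2^j$, and let
$$t_0^2=c_2\min\{D^{-2s},\Lambda_*(D)\},$$
where $c_2>0$ is small. By Proposition 8, $t_0\Sigma(D)\le C\sqrt{c_2}$.

We use the duality between polynomial inequalities and moment matching, as in [5, 14]. Every polynomial $\Pi$ of degree at most $4q$ satisfies Bernstein's inequality
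$$|\Pi'(0)|\le(8q/c_0)\sup_{[-c_0/2,c_0/2]}|\Pi|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_q$ on $[-c_0/2,c_0/2]$ with $\|\mu_q\|\le8q/c_0$ and $\int\Pi\,d\mu_q=\Pi'(0)$ for all such $\Pi$. For $|t|\le t_0\le c_0/2$, put
$$\mu_q^t=\int_{-t}^t\mu_q*\delta_y\,dy.$$
This measure is carried by $[-c_0,c_0]$, is odd in $t$, and has norm at most $Cq|t|$. Its moments of orders $0,\dots,4q$ equal those of $\delta_t-\delta_{-t}$.

Let $K=\max\mathcal Q$, and set
$$\vartheta_1^t=\mu_1^t,\qquad\vartheta_q^t=\mu_q^t-\mu_{q/2}^t\quad(q\in\mathcal Q,\ q\ge2),\qquad\vartheta_\infty^t=\delta_t-\delta_{-t}-\mu_K^t.$$
These measures have mass zero and sum to $\delta_t-\delta_{-t}$. We have $\|\vartheta_q^t\|\le Cqt_0$. Since $K\le\Sigma(D)$, we also have $\|\vartheta_\infty^t\|\le C$.

For $q\ge2$, the measure $\vartheta_q^t$ annihilates the polynomials of degree at most $2q$. The measure $\vartheta_\infty^t$ annihilates those of degree at most $4K$. Moreover, $(2q)!\ge q^q$ and $(4K)!\ge(2K)^{2K}>n$. For any probability measure $P$ on $[-c_0,c_0]$, Proposition 7 therefore gives
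$$\int\frac{(g_0*\vartheta_q^t)^2}{g_0*P}\le\frac{Cq^2t_0^2}{q^q}\quad(q\in\mathcal Q),\qquad\int\frac{(g_0*\vartheta_\infty^t)^2}{g_0*P}\le\frac Cn. \tag{19}$$

*The other components.* Each $q\in\mathcal Q$ receives its own direction $x_q=b_{q^qD}/\Lambda(q^qD)$. By (2) and (3),
$$x_q(\nu)=1,\qquad|x_q|^2\le\frac1{\Lambda(q^qD)},\qquad|Wx_q|^2\le\frac{q^qD}{\Lambda(q^qD)}. \tag{20}$$
For $d\ne\nu$, let $N_d^t=\sum_{q\in\mathcal Q}x_q(d)\vartheta_q^t$. This measure has mass zero, and its norm is at most $Ct_0\Sigma(D)\le1$ when $c_2$ is small. Hence
$$Q_d^t=(N_d^t)_++(1-\|N_d^t\|/2)\,\delta_0$$
is a probability measure. It is continuous in $t$ for the total variation norm, and $Q_d^t-Q_d^{-t}=N_d^t$.

Put $p_i^t=g_0*\big(w_\nu(i)\delta_t+\sum_{d\ne\nu}w_d(i)Q_d^t\big)$. Then
$$p_i^t-p_i^{-t}=\sum_{q\in\mathcal Q}(Wx_q)(i)\,g_0*\vartheta_q^t+w_\nu(i)\,g_0*\vartheta_\infty^t.$$
Minkowski's inequality, (19) and (20) yield
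$$\Big(\sum_{i=1}^n\int\frac{(p_i^t-p_i^{-t})^2}{p_i^{-t}}\Big)^{1/2}\le C\sqrt D\,t_0\Sigma(D)+C\le C\sqrt D. \tag{21}$$

*The hypercube.* Choose a set $\mathcal S$ of at least $2^j/L$ indices for which the $\psi_{j,k}$ have disjoint supports. For $\epsilon\in\{-1,1\}^{\mathcal S}$, take
$$f_\nu=t_0L^{-1}2^{-j/2}\sum_{k\in\mathcal S}\epsilon_k\psi_{j,k},\qquad Q_{d,x}=Q_d^{f_\nu(x)}.$$
Then $|f_\nu|\le t_0$, and the Besov norm of $f_\nu$ is at most $t_02^{js}\le\sqrt{c_2}\le M$.

Changing one sign replaces $f_\nu(x)$ by $-f_\nu(x)$ on a set of measure at most $L/D$ and changes nothing elsewhere. By (21), the divergence between neighboring hypotheses is bounded by a constant. Assouad's lemma gives
$$\mathcal R(\widehat f)\ge c\min\{2^{-2js},\Lambda_*(2^j)\}\qquad\text{for every }j\ge\tau.$$

Take the first $j\ge\tau$ with $2^{-2js}\le\Lambda_*(2^j)$. Then $\inf_D\{D^{-2s}+\Lambda_*(D)\}\le C2^{-2js}$. Indeed, if $j>\tau$ we take $D=2^{j-1}$, and if $j=\tau$ the infimum is at most $2$. Together with the lower bound by $\Lambda(1)$, this proves $\mathcal R(\widehat f)\ge c\rho_n$. ∎

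**Proof of Corollary 1.** Put $x=Dz_n/n=\sum_d\pi_dD/\lambda_d$. By (4),
$$\Lambda(D)\ge\frac{x}{1+x/c'}\ge c\min(1,x).$$
Since $q^{q-2}\ge1$, we get $\Lambda_*(D)\ge c\min(K_n^{-2},x)$. Hence $\rho_n\ge c\min(K_n^{-2},v_n)=cv_n$. Theorems 1 and 3, with $u_n\le2v_n$, conclude the proof. ∎
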